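# Rigorous recovery thresholds for unsupervised federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catania, Decelle, Manzan, Seoane and Tantari used the replica method to predict when ferromagnetically coupled students recover the pattern of a paramagnetic Mattis teacher. We prove recovery criteria for this model with any fixed number of students, any ferromagnetic graph, and heterogeneous loads and noise levels, under an explicit high-temperature condition. For disjoint datasets, recovery occurs if and only if one spectral radius exceeds 1, provided that either the paramagnet is linearly stable against freezing or no student is colder than its matched temperature. For noisy copies of one dataset, the analogous condition is sufficient under the same stability assumption. It is also necessary at large load when the students share a temperature. We further determine the recovery threshold for arbitrary estimators. For disjoint datasets, strong coupling at matched temperatures approaches it. For three or more noisy copies, it lies strictly below any triple point of the coupled students in our temperature range, and with equal noise levels it tends to the noise-free threshold exponentially fast in the number of copies.

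---

**Introduction—** In federated learning, several clients train a model together while their data stay local [1]. A basic question is how much of the information in the joint dataset can be used when only parameters are exchanged. Teacher-student models make this question quantitative, and coupled copies of a learner have long been studied in that setting [2,3].

Catania et al. [4] introduced a generative version of the problem, built on the Hopfield model with planted patterns of Alemanno et al. [5]. (A different federated Hopfield model, based on aggregated Hebbian matrices, appears in [6].) They located the onset of recovery by linearizing replica-symmetric equations. For disjoint clean datasets and all-to-all coupling they found an explicit transition surface. For noisy copies of one dataset they treated equal noise levels, and unequal levels for two students, leaving larger heterogeneous systems open. These computations are not rigorous, and a linearization cannot exclude an earlier discontinuous transition.

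There are rigorous results for related problems. Variational formulas are now known for the free energy of the Hopfield model [7,8] and of non-convex vector spin glasses [9]. Mattis interactions are treated at high temperature in [10], and a mismatched spiked Wigner problem in [11]. For Bayes-optimal inference there is a general free-energy formula [12], and spectral thresholds are known for multi-view models [13]. To our knowledge, none of these works gives the recovery threshold of the coupled posterior of [4], which is mismatched in both its prior and its temperature.

Here we obtain this threshold from upper and lower bounds on the quenched free energy. Two arguments do most of the work. The first bounds the gap between the annealed and quenched free energies by an auxiliary Bayes-optimal problem. The correlation inequality of Ding, Song and Sun [14] then turns linear stability of that problem into a global bound. The second freezes the random-cluster bonds between students [15], which produces a Bayes-optimal problem whose instability occurs exactly at the recovery threshold. We then compare the students with the best possible estimator. The value of the optimal threshold is the one suggested by channel universality [16] and by entrywise preprocessing of spiked matrices [17]; we prove it directly for Mattis samples.

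**Model and learning tasks—** The teacher has a uniform pattern $\hat\xi\in\{\pm1\}^N$. It draws independent samples $s^\mu\in\{\pm1\}^N$ with probability proportional to $\exp[\hat\beta(\hat\xi\cdot s)^2/2N]$, where $0<\hat\beta<1$. The samples form finitely many groups $a$ of sizes $M_a$, with $M_a/N\to\alpha_a>0$.

There are $y$ students, with $y$ fixed. A student $u$ who holds sample $\mu$ sees $\eta_i^{\mu u}=s_i^\mu\chi_i^{\mu u}$, where the $\chi_i^{\mu u}$ are independent signs of mean $r_u\in(0,1]$. As in [4], we consider two scenarios.

**(i) Student-dependent dataset (SDD).** There is one group per student, held by that student alone. Unlike the analytic treatment in [4], we allow $r_u<1$.

**(ii) Student-dependent noise (SDN).** There is one group, of load $\alpha$, held by all students.

The students' weights $\xi^u\in\{\pm1\}^N$ follow the posterior

$$
P(\xi\mid\eta)=\frac1Z\exp\Big[\sum_u\frac{\beta_u}{2N}\sum_{\mu\text{ held by }u}(\eta^{\mu u}\cdot\xi^u)^2+\sum_{u<v}J_{uv}\,\xi^u\cdot\xi^v\Big].\tag{1}
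$$

Here $\beta_u>0$, and $J$ is symmetric with nonnegative entries and zero diagonal. The model of [4] has $\beta_u=\beta$ and $J_{uv}=\gamma/y$. We write $\hat\lambda=\hat\beta/(1-\hat\beta)$ and $\lambda_u=\beta_u/(1-\beta_u)$.

The magnetizations are $m_u=\hat\xi\cdot\xi^u/N$. A property holds *typically* if, for some $c>0$, the posterior mass of its complement is at most $e^{-cN}$ with probability tending to one. The students *recover* if typically $|m|\ge\varepsilon$ for some $\varepsilon>0$. They *fail* if, for every $\varepsilon>0$, typically $|m|<\varepsilon$.

**Thermodynamics and stability parameters—** For matrices, $\circ$ and $\le$ are entrywise, and $\preceq$ is the positive semidefinite order. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $\|\cdot\|$ for the operator norm, and $\operatorname{spr}$ for the spectral radius.

For distinct holders $u,v$ of group $a$, set

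$$
(b_a)_u=\sqrt{\beta_u}\,r_u,\qquad (R_a)_{uu}=\beta_u,\qquad (R_a)_{uv}=(b_a)_u(b_a)_v .
$$

All other entries are zero. **Every statement about (1) assumes**

$$
\|R_a\|<1\quad\text{for all }a.\tag{2}
$$

In SDD this says only that $\beta_u<1$. In homogeneous SDN it says $\beta[1+(y-1)r^2]<1$.

If $T$ is symmetric with entries in $[-1,1]$, then $\|R_a\circ T\|\le\|R_a\|$, so we may define

$$
\begin{aligned}
G_a(T)&=(I-R_a\circ T)^{-1}, & \mathcal A(T)&=\tfrac12\sum_a\alpha_a\log\det G_a(T),\\
\Sigma(T)&=\sum_a\alpha_aR_a\circ G_a(T), & K(T)&=\hat\lambda\sum_a\alpha_a(b_ab_a^\top)\circ G_a(T).
\end{aligned}
$$

The function $\mathcal A$ is convex, with gradient $\Sigma/2$. For a law $\nu$ on $\{\pm1\}^y$ with entropy $S(\nu)$, mean $m_\nu$ and second-moment matrix $T_\nu$, put

$$
\varphi_0(\nu)=S(\nu)+\tfrac12\langle J,T_\nu\rangle+\mathcal A(T_\nu),\qquad
\varphi_1(\nu)=\varphi_0(\nu)+\tfrac12m_\nu^\top K(T_\nu)m_\nu .
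$$

Let $\varphi^*=\max\varphi_0$. We show in the Supplemental Material (SM), Sec. A, that $\varphi_0$ has a ferromagnetic maximizer

$$
\pi(\sigma)\propto\exp\big[\tfrac12\sigma^\top(J+\Sigma(C))\sigma\big],\qquad C=T_\pi\ge0.\tag{3}
$$

Fix any such maximizer, and write $G_a=G_a(C)$ and $K=K(C)$. Both $C$ and $K$ are positive definite. On symmetric matrices define

$$
\mathcal BQ=\sum_a\alpha_aR_a\circ\big[G_a(R_a\circ Q)G_a\big],\qquad \mathcal LQ=C(\mathcal BQ)C .
$$

The two stability parameters are

$$
\kappa_{\rm sR}=\operatorname{spr}(CK),\qquad \kappa_{\rm SG}=\operatorname{spr}(\mathcal L).\tag{4}
$$

In replica theory they measure the linear stability of the paramagnet (P) against signal retrieval (sR) and spin-glass order (SG). A *triple point* is a point where both equal 1. The parameter $\kappa_{\rm sR}$ is proportional to $\hat\lambda$, while $C$ and $\kappa_{\rm SG}$ do not depend on $\hat\lambda$.

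**Results—** All proofs are in the SM.

**(i) SDD.** Here $\Sigma$ is diagonal, so $C$ is the correlation matrix of the zero-field Ising model with couplings $J$. With $k_u=\alpha_ur_u^2\hat\lambda\lambda_u$, Eq. (4) becomes

$$
\kappa_{\rm sR}=\operatorname{spr}\big(C\operatorname{diag}(k_u)\big),\qquad
\kappa_{\rm SG}=\operatorname{spr}\big((C\circ C)\operatorname{diag}(\alpha_u\lambda_u^2)\big).
$$

We call the temperature of student $u$ *matched* if $\lambda_u=\hat\lambda r_u^2$.

**Theorem 1.** *Consider SDD with all $\beta_u<1$. Assume at least one of the following:*

*(a) $\kappa_{\rm SG}<1$;*

*(b) $\lambda_u\le\hat\lambda r_u^2$ for every $u$.*

*If $\kappa_{\rm sR}>1$, the students recover. If $\kappa_{\rm sR}\le1$, they fail, and $N^{-1}\log Z\to\varphi^*$ in probability.*

For two students with $J_{12}=\gamma/2$, the threshold satisfies $(1-k_1)(1-k_2)=\tanh^2(\gamma/2)\,k_1k_2$, the curve predicted in [4]. Case (a) establishes the transition, on any graph, all the way to the triple point. Case (b) covers all loads, and for clean data it reads $\beta_u\le\hat\beta$. By Griffiths' inequalities, $\kappa_{\rm sR}$ is nondecreasing in each $J_{uv}$ and lies between $\max_uk_u$ and $\sum_uk_u$. Under (b), therefore, strengthening a coupling never destroys recovery.

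**(ii) SDN.** Shared samples generate the additional couplings $\Sigma(C)$ in (3).

**Theorem 2.** *Consider SDN under (2), with arbitrary $y$, $J$ and $r_1,\dots,r_y$.*

*(a) If $\kappa_{\rm SG}<1<\kappa_{\rm sR}$, the students recover.*

*(b) There is $\delta>0$, depending only on $y$ and $\min_ur_u$, with the following property. If all $\beta_u=\beta$ and $\beta+\alpha\beta^2\le\delta$, then $\kappa_{\rm SG}<1$, and the students fail whenever $\kappa_{\rm sR}\le1$.*

Since $\kappa_{\rm sR}\ge\hat\lambda\alpha\beta\min_ur_u^2$, the hypothesis of (b) holds throughout $\{\kappa_{\rm sR}\le1\}$ once $\alpha$ is large at fixed $\hat\beta$. The large-load part of the P–sR line is therefore exact. The next result describes the onset of recovery.

**Theorem 3.** *Assume the hypotheses of Theorem 1(a) or Theorem 2(b), and let the graph $\{J_{uv}>0\}$ be connected. Vary only $\hat\beta$. There are $c,c'>0$ such that, whenever $\kappa_{\rm sR}-1>0$ is small enough, typically*

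$$
c\sqrt{\kappa_{\rm sR}-1}\le|m_u|\le c'\sqrt{\kappa_{\rm sR}-1}\qquad\text{for every }u.
$$

In these cases the transition is continuous, and all students magnetize together.

**(iii) Optimal inference.** Let $s$ be a uniform sign, and let $\eta$ be its noisy copies seen by the holders of group $a$. Define

$$
\bar s_a(\eta)=\mathbb E[s\mid\eta],\qquad \rho_a=\mathbb E\,\bar s_a^2,\qquad \kappa_*=\hat\lambda^2\sum_a\alpha_a\rho_a^2 .
$$

**Theorem 4.** *(a) If $\kappa_*\le1$, every estimator $\tilde\xi\in\{\pm1\}^N$ based on all the data has $\mathbb E(\tilde\xi\cdot\hat\xi/N)^2\to0$. If $\kappa_*>1$, there are an estimator and $\varepsilon>0$ such that $|\tilde\xi\cdot\hat\xi|\ge\varepsilon N$ with probability tending to one.*

*(b) In SDD with $\kappa_*>1$, matched temperatures and $J_{uv}=\gamma/y$, the students recover for all large finite $\gamma$.*

*(c) In SDN with all $r_u<1$, the optimal load is $\alpha_*=(\hat\lambda\rho)^{-2}$, and $1-\rho\le\prod_u\sqrt{1-r_u^2}$. For any $J$ and any temperatures obeying (2), the inequalities $\kappa_{\rm SG}\le1\le\kappa_{\rm sR}$ force*

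$$
\alpha\ge(\hat\lambda\bar\rho)^{-2},\qquad\text{where}\quad 1-\bar\rho=\Big(1+\sum_u\frac{r_u^2}{1-r_u^2}\Big)^{-1}.
$$

*If $y\ge3$, then $\bar\rho<\rho$.*

Ref. [4] predicts that the triple point tends to the noise-free load $\hat\lambda^{-2}$ as $y\to\infty$. For equal noise levels, part (c) shows that a triple point obeying (2) exceeds this load by at least order $1/y$. The optimal excess is exponentially small in $y$.

**Numerical examples—** Take $\hat\beta=0.8$, as in [4]. For clean SDD data and $\beta=0.5$, Theorem 1(b) covers the entire $(\alpha_1,\alpha_2)$ plane. With two equal loads, the threshold per student is $0.25$, $0.171$ and $0.127$ for $\gamma=0$, $1$ and $4$.

For SDN with three students and $r=0.7$, one finds $\rho\approx0.791$ and $\bar\rho\approx0.742$. The optimal load is about $0.100$, whereas a triple point obeying (2) needs $\alpha>0.113$. A single copy needs $\alpha>0.260$.

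**Discussion—** The two kinds of heterogeneity behave differently. With disjoint datasets, strong coupling of the weights loses nothing at the level of the threshold, provided each temperature is matched to the local noise. With shared samples, the optimal threshold is reached by combining the copies of each entry nonlinearly, and for three or more noisy copies the P–sR line under (2) stays strictly above it.

Several questions remain open. We do not locate the SG–sR boundary, so Theorem 4(c) says nothing about recovery by (1) when $\kappa_{\rm SG}>1$. In SDN at moderate load we have not excluded a discontinuous transition before $\kappa_{\rm sR}=1$. Our results concern equilibrium and give no bound on the time needed to sample the posterior.

---

# Supplemental Material

Positive constants $c,c'$ may change from line to line. "With high probability" (whp) means with probability tending to one. We write $D(\cdot\|\cdot)$ for relative entropy and $\operatorname{abs}$ for the entrywise absolute value.

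## A. Hidden-layer representation and auxiliary results

### A.1 Hidden units

By a gauge transformation we take $\hat\xi=\mathbf 1$. Then $m$ is the mean of the empirical law $\nu_\xi$ of the vectors $\xi_i=(\xi_i^u)_u$.

By the Hubbard–Stratonovich identity, a teacher sample is generated as follows. Draw $z$ with density proportional to $e^{-z^2/2}\cosh^N(z\sqrt{\hat\beta/N})$, set $g=\sqrt N\tanh(z\sqrt{\hat\beta/N})$, and draw independent signs $s_i$ of mean $g/\sqrt N$. The law of $g$ tends to $\mathcal N(0,\hat\lambda)$. The density of $z$ is even and $(1-\hat\beta)$-strongly log-concave, and $g$ is an odd $\sqrt{\hat\beta}$-Lipschitz function of $z$. The Bakry–Émery criterion and Herbst's argument give

$$
\mathbb Ee^{tg}\le e^{\hat\lambda t^2/2}.\tag{A1}
$$

Hence $\max_\mu|g_\mu|\le\log N$ whp, and in each group the empirical law of the $g_\mu$ converges in probability to $\mathcal N(0,\hat\lambda)$ in Wasserstein-2 distance. In Secs. B and C we condition on the $g_\mu$ and treat them as a deterministic array with these properties.

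Let $\zeta_i^\mu\in\mathbb R^y$ have entries $\sqrt{\beta_u}\eta_i^{\mu u}$ for the holders of $\mu$ and zero otherwise. Given $g$, these bounded vectors are independent, and for $\mu$ in group $a$,

$$
\mathbb E\zeta_i^\mu=g_\mu b_a/\sqrt N,\qquad \mathbb E\,\zeta_i^\mu\zeta_i^{\mu\top}=R_a.\tag{A2}
$$

With $Dx$ the standard Gaussian measure on hidden units $x_\mu\in\mathbb R^y$,

$$
Z=\sum_\xi\int Dx\,\exp\Big[\tfrac12\sum_i\xi_i^\top J\xi_i+\frac1{\sqrt N}\sum_{i,\mu}\zeta_i^\mu\cdot(\xi_i\circ x_\mu)\Big].
$$

We write $Z(\mathcal F)$ when the sum is restricted to $\nu_\xi\in\mathcal F$, and $Z_B\le Z$ when the integral is restricted to $|x_\mu|\le B$ for all $\mu$.

Let $\tilde Z_B$ be obtained by replacing $\zeta_i^\mu$ with $g_\mu b_a/\sqrt N+R_a^{1/2}W_{i\mu}$, where the $W_{i\mu}$ are independent standard Gaussian vectors. For fixed $B$,

$$
N^{-1}\big(\log Z_B-\mathbb E\log\tilde Z_B\big)\to0\quad\text{in probability}.\tag{A3}
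$$

Indeed, the $j$th derivatives of $\log Z_B$ in one vector $\zeta_i^\mu$ are $O(N^{-j/2})$ for $j\le3$. The replacement preserves the mean and changes the covariance by $O(g_\mu^2/N)$. Replacing the vectors one at a time (Lindeberg's method) thus costs $O(g_\mu^2N^{-2}+N^{-3/2})$ per step and $O(\sqrt N)$ in total. The Efron–Stein inequality gives $\operatorname{Var}\log Z_B=O(N)$. The same proof applies to any fixed bounded restriction of the hidden units.

### A.2 Ferromagnets

We use the FKG and Griffiths inequalities [18], and the following result [14, Corollary 1.3]: *in a finite ferromagnetic Ising model with arbitrary external fields, the covariance of two spins is at most their correlation at zero field.*

We first construct the maximizer (3). Let $\mathcal Z(J')=\sum_\sigma e^{\sigma^\top J'\sigma/2}$. Expanding the exponential shows that $\mathcal Z(J')\le\mathcal Z(\operatorname{abs}J')$. Expanding the log-determinant in traces shows that $\mathcal A(T)\le\mathcal A(\operatorname{abs}T)$.

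Let $\nu$ maximize $\varphi_0$. Put $T'=\operatorname{abs}T_\nu$ and $J'=J+\Sigma(T')\ge0$. Let $\pi$ be the zero-field Ising measure with couplings $J'$, and $C=T_\pi\ge0$. The Gibbs variational principle gives

$$
S(\nu)+\tfrac12\langle J',T'\rangle\le\log\mathcal Z(J'\circ\operatorname{sgn}T_\nu)\le\log\mathcal Z(J')=S(\pi)+\tfrac12\langle J',C\rangle .
$$

Using the convexity of $\mathcal A$ in the last step,

$$
\varphi_0(\nu)\le S(\pi)+\tfrac12\langle J,C\rangle+\mathcal A(T')+\tfrac12\langle\Sigma(T'),C-T'\rangle\le\varphi_0(\pi).
$$

So $\pi$ is a maximizer. It has full support, and its stationarity condition is (3).

We record two consequences. First, any Ising measure with arbitrary fields and off-diagonal couplings between $0$ and $J+\Sigma(C)$ has a covariance matrix $V$ satisfying

$$
0\le V\le C.\tag{A4}
$$

Second, for every $\nu$, with $m=m_\nu$ and $T=T_\nu$,

$$
\begin{aligned}
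\varphi_1(\nu)-\varphi^*&=-D(\nu\|\pi)+\tfrac12m^\top Km+E(\nu),\\
E(\nu)&=\mathcal A(T)-\mathcal A(C)-\tfrac12\langle\Sigma(C),T-C\rangle+\tfrac12m^\top(K(T)-K)m .
\end{aligned}\tag{A5}
$$

### A.3 Gaussian channels

For a random vector $\theta$, let $\mathcal D(\theta)$ be the relative entropy of $\theta+W$ with respect to $W$, where $W$ is an independent standard Gaussian vector. The next lemma also follows from a convexity theorem of W.-K. Chen [19].

**Lemma 1.** *If $\theta$ is bounded and $F(w)=\log\mathbb E_\theta e^{\theta\cdot w-|\theta|^2/2}$, then $\mathbb EF(W)\ge-\mathcal D(\theta)$.*

*Proof.* Let $Y_t=t\theta+W_t$ with $W_t$ a Brownian motion, and let $v_t=\mathbb E[\theta\mid Y_s,\,s\le t]$. Then $v_t$ is a martingale, $\nabla F(Y_1)=v_1$, and $\mathbb EF(Y_1)=\mathcal D(\theta)$. The innovation $Y_1-\int_0^1v_t\,dt$ is standard Gaussian, and Girsanov's theorem gives $\mathcal D(\theta)=\frac12\int_0^1\mathbb E|v_t|^2dt$. Since $F$ is convex,

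$$
\mathbb EF(W)\ge\mathbb EF(Y_1)-\int_0^1\mathbb E[v_1\cdot v_t]\,dt=\mathcal D(\theta)-2\mathcal D(\theta).\qquad\square
$$

For $X\sim P$ and $h\succeq0$, consider the observation $h^{1/2}X+W$. The posterior is $P$ tilted by $e^{-x^\top hx/2}$ and a random linear field. Let $V$ be its covariance, and set

$$
\psi_P(h)=\mathcal D(h^{1/2}X),\qquad Q_P(h)=\mathbb EXX^\top-\mathbb EV .
$$

The standard derivative formulas [12, Sec. 2] are

$$
\nabla\psi_P=\tfrac12Q_P,\qquad \frac{d}{dt}Q_P(h+t\Delta)=\mathbb E[V\Delta V].\tag{A6}
$$

In particular, $\psi_P$ is convex and $Q_P$ preserves $\preceq$.

We use the following case of the theorem of Chen, Mourrat and Xia [12, Theorem 1.1], rescaled. Let $X$ have $n$ independent, uniformly bounded rows $X_j$ of fixed dimension and laws $P_j$, with $n/N$ converging to a positive limit. Let $\theta(X)=N^{-1/2}(\ell(X_j\otimes X_{j'}))_{j,j'}$ for a fixed linear map $\ell$. Then $\theta(X)\cdot\theta(X')=N\mathsf H(X^\top X'/N)$ for a quadratic form $\mathsf H$. *If $N^{-1}\sum_j\psi_{P_j}$ converges pointwise to a $C^1$ function $\psi$, then*

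$$
\lim_{N\to\infty}\frac{\mathcal D(\theta)}N=\sup_{q\succeq0}\big\{f(q)+\tfrac12\mathsf H(q)\big\},\qquad
f(q)=\inf_{h\succeq0}\big\{\psi(h)-\tfrac12\langle h,q\rangle\big\}.\tag{A7}
$$

The theorem also requires locally uniform $L^2$ concentration of the enriched free energy. This holds for independent bounded rows. The variance is $O(1/N)$ by the Gaussian Poincaré and Efron–Stein inequalities, and the free energy is locally Lipschitz in the square roots of the signal-to-noise parameters, with a constant bounded in $L^2$.

By convexity of $\psi$, for every $h\succeq0$,

$$
f(2\nabla\psi(h))=\psi(h)-\langle h,\nabla\psi(h)\rangle.\tag{A8}
$$

**Lemma 2.** *Suppose $\nabla\mathsf H(q)\succeq0$ for $q\succeq0$. Then the limit (A7) is at most $\frac12\mathsf H(q)$ for some $q$ with $0\preceq q\preceq2\nabla\psi(\nabla\mathsf H(q))$.*

*Proof.* The function $f$ is concave, upper semicontinuous and nonpositive, with $f(0)=0$. Since $\psi(h)\le c\operatorname{tr}h$, it equals $-\infty$ outside a bounded set. So a maximizer $q$ exists.

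Put $h=\nabla\mathsf H(q)$. By concavity of $f$ and differentiability of $\mathsf H$, the point $q$ also maximizes $f(\cdot)+\frac12\langle h,\cdot\rangle$. Comparing with $2\nabla\psi(h)$ and using (A8) gives $f(q)\ge\psi(h)-\frac12\langle h,q\rangle$. Thus $h$ attains the infimum defining $f(q)$. Differentiating in positive semidefinite directions gives $q\preceq2\nabla\psi(h)$. $\square$

## B. Bounds on the quenched free energy

### B.1 Upper bound

**Proposition 1.** *For every nonempty closed set $\mathcal F$ of laws and every $\varepsilon>0$, whp $N^{-1}\log Z(\mathcal F)\le\max_{\mathcal F}\varphi_1+\varepsilon$. For $Z_B(\mathcal F)$, the same bound holds for any independent bounded data obeying (A2).*

*Proof.* Fix $\xi$, with empirical moments $m,T$, and fix one sample. Drop the indices $\mu,a$ and put $Y=N^{-1/2}\sum_i\zeta_i\circ\xi_i$. For $|x|\le N^{1/8}$, a Taylor expansion at each site, (A2) and $1+t\le e^t$ give

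$$
\mathbb Ee^{x\cdot Y}\le\exp\big[\tfrac12x^\top(R\circ T)x+g\,(b\circ m)\cdot x+O(N^{-1/8})\big].
$$

This suffices for $Z_B$.

For larger $x$, let $\mathbb E_0$ denote expectation at $g=0$. Under it, $(s,\eta)$ is a zero-field ferromagnet on a star with couplings $\operatorname{artanh}r_u$, the case $r_u=1$ being a limit. By FKG and [14], the Hessian of $v\mapsto\log\mathbb E_0e^{v\cdot\zeta}$ lies entrywise between $0$ and $R$. Hence $\mathbb E_0e^{v\cdot\zeta}\le e^{\|R\||v|^2/2}$.

The actual law has density $1+gs/\sqrt N$ with respect to this one. The mean of $s$ under the tilt $e^{v\cdot\zeta}$ is Lipschitz in $v$ and vanishes at $v=0$. Multiplying over sites, we obtain for all $x$

$$
\mathbb Ee^{x\cdot Y}\le\exp\big[\tfrac12\|R\||x|^2+c|g||x|\big].
$$

By (2) and $|g|\le\log N$, the region $|x|>N^{1/8}$ contributes $o(1)$ to the Gaussian integral. Therefore, uniformly in $\xi$ and in the sample,

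$$
\mathbb Ee^{|Y|^2/2}\le(1+o(1))\det G(T)^{1/2}\exp\big[\tfrac12g^2(b\circ m)^\top G(T)(b\circ m)\big].
$$

There are polynomially many empirical laws $\nu$, each realized by at most $e^{NS(\nu)}$ configurations. Multiplying over samples gives $\mathbb EZ(\mathcal F)\le\exp[N\max_{\mathcal F}\varphi_1+o(N)]$. Markov's inequality finishes the proof. $\square$

### B.2 Lower bound

Fix a law $\nu$ of full support, with moments $m,T$, and put $p_a=G_a(T)(b_a\circ m)$. For $0\preceq Q\preceq T$ define

$$
\hat Q_\nu(Q)=\Sigma(T)-\Sigma(T-Q)+\hat\lambda\sum_a\alpha_aR_a\circ(p_ap_a^\top),\qquad
\Gamma_\nu(Q)=Q_\nu\big(\hat Q_\nu(Q)\big).
$$

By the Schur product theorem and (A6), $\Gamma_\nu$ maps $\{0\preceq Q\preceq T\}$ into itself and preserves $\preceq$. It is jointly continuous in $(\nu,Q)$. Set

$$
\mathcal Q(\nu)=\{0\preceq Q\preceq T:\ Q\preceq\Gamma_\nu(Q)\},\qquad
d(\nu)=\max_{Q\in\mathcal Q(\nu)}\tfrac12\langle Q,\hat Q_\nu(Q)\rangle .
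$$

**Proposition 2.** *For every $\varepsilon>0$ and all large $B$, whp $N^{-1}\log Z_B\ge\varphi_1(\nu)-d(\nu)-\varepsilon$. This holds for any independent bounded data obeying (A2).*

*Proof.* By (A3) it suffices to bound $\mathbb E\log\tilde Z_B$.

*Change of measure.* Let $P^B_{a,g}$ be $\mathcal N(gp_a,G_a(T))$ conditioned on $|x|\le B$. On that ball, its density with respect to $Dx$ is

$$
z_{a,B}(g)^{-1}\exp\big[\tfrac12x^\top(R_a\circ T)x+g\,(b_a\circ m)\cdot x\big],
$$

which defines the normalization $z_{a,B}(g)$. Let $P$ be the product law under which $\xi_i\sim\nu$ and $x_\mu\sim P^B_{a,g_\mu}$. Put $\theta_{i\mu}=N^{-1/2}R_a^{1/2}(\xi_i\circ x_\mu)$, so that $|\theta|^2=\sum_\mu x_\mu^\top(R_a\circ T_{\nu_\xi})x_\mu$.

The event $\mathcal E=\{|\nu_\xi-\nu|\le N^{-1/4}\}$ has $P(\mathcal E)\to1$. Restricting to it gives

$$
\log\tilde Z_B\ge N\big[S(\nu)+\tfrac12\langle J,T\rangle\big]+\sum_\mu\log z_{a,B}(g_\mu)+\log\mathbb E_P\big[e^{\theta\cdot W-|\theta|^2/2}\,\big|\,\mathcal E\big]-o(N).
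$$

Divide by $N$ and let $N\to\infty$, then $B\to\infty$. By monotone convergence, the first two terms together tend to $\varphi_1(\nu)$.

By Lemma 1, the expectation of the third term is at least $-\mathcal D(\theta\mid\mathcal E)$, where $\theta$ has the conditioned law. The indicator of $\mathcal E$ has mutual information at most $\log2$ with $\theta+W$. The chain rule thus gives $P(\mathcal E)\,\mathcal D(\theta\mid\mathcal E)\le\mathcal D(\theta)+\log2$. It remains to show that $\limsup_B\lim_N\mathcal D(\theta)/N\le d(\nu)$.

*The auxiliary inference problem.* Form a matrix $X$ with one row for each site and each sample. Place $\xi_i$ in a block of coordinates labeled $0$ and $x_\mu$ in a block labeled by its group, with zeros elsewhere. Then (A7) applies. Writing $q^0,q^a$ and $h^0,h^a$ for the diagonal blocks, and taking $g\sim\mathcal N(0,\hat\lambda)$,

$$
\mathsf H(q)=\sum_a\langle R_a\circ q^0,q^a\rangle,\qquad
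\psi(h)=\psi_\nu(h^0)+\sum_a\alpha_a\mathbb E_g\psi_{P^B_{a,g}}(h^a).
$$

Lemma 2 bounds the limit by $\frac12\mathsf H(q)$, where

$$
q^0\preceq Q_\nu\Big(\sum_aR_a\circ q^a\Big),\qquad q^a\preceq\alpha_a\mathbb E_gQ_{P^B_{a,g}}(R_a\circ q^0).
$$

These blocks stay bounded as $B\to\infty$, because conditioning on the ball decreases $\mathbb E|x|^2$. Posteriors under $P^B_{a,g}$ are Gaussians restricted to a ball, so their covariances are $\preceq G_a(T)$ by the Brascamp–Lieb inequality. Dominated convergence therefore lets us pass to the unrestricted Gaussian prior, whose posterior covariance is $(G_a(T)^{-1}+h)^{-1}$. Every limit point of the blocks satisfies the first inequality above and

$$
q^a\preceq\alpha_a\big[\hat\lambda p_ap_a^\top+G_a(T)-G_a(T-q^0)\big].
$$

Consequently $\sum_aR_a\circ q^a\preceq\hat Q_\nu(q^0)$. This gives $q^0\in\mathcal Q(\nu)$ and $\frac12\mathsf H(q)\le d(\nu)$. $\square$

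### B.3 Linear stability controls the correction

Write $\pi^h(\sigma)\propto\pi(\sigma)e^{h\cdot\sigma}$.

**Lemma 3.** *If $\kappa_{\rm SG}<1$, then $d(\pi)=0$ and $d(\pi^h)=O(|h|^4)$ as $h\to0$, uniformly for bounded $\hat\lambda$.*

*Proof.* Let $Q_0=C$ and $Q_{j+1}=\Gamma_\pi(Q_j)$. We claim that, entrywise,

$$
0\le Q_j\le C,\qquad Q_{j+1}\le\mathcal LQ_j.\tag{B1}
$$

Suppose $0\le Q_j\le C$. The Neumann series shows that $G_a$ and $\Sigma$ are entrywise nonnegative and nondecreasing on nonnegative matrices. Hence $\hat Q=\Sigma(C)-\Sigma(C-Q_j)$ satisfies $0\le\hat Q\le\Sigma(C)$.

For $t\in[0,1]$, the posterior of $\pi$ in the channel $t\hat Q$ is an Ising model with random fields and couplings $J+\Sigma(C)-t\hat Q$. These lie between $0$ and $J+\Sigma(C)$, so its covariance $V_t$ obeys (A4). It follows that $Q_{j+1}=C-\mathbb EV_1$ lies between $0$ and $C$. Since $\pi$ is centered, (A6) also gives

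$$
Q_{j+1}=\int_0^1\mathbb E[V_t\hat QV_t]\,dt\le C\hat QC .
$$

The resolvent identity gives

$$
G_a-G_a(C-Q_j)=G_a(R_a\circ Q_j)\,G_a(C-Q_j)\le G_a(R_a\circ Q_j)G_a ,
$$

where $G_a(C-Q_j)$ is the function $G_a$ evaluated at $C-Q_j$. Thus $\hat Q\le\mathcal BQ_j$, which proves (B1).

Since $\mathcal L$ preserves the entrywise order, $0\le Q_j\le\mathcal L^jC\to0$. Every $Q\in\mathcal Q(\nu)$ satisfies $Q\preceq\Gamma_\nu^j(T_\nu)$ for all $j$. Hence $\mathcal Q(\pi)=\{0\}$ and $d(\pi)=0$. By continuity of each iterate, $\mathcal Q(\pi^h)$ shrinks to $\{0\}$ as $h\to0$.

Now take $\nu=\pi^h$ and $Q\in\mathcal Q(\nu)$. We have $m_\nu=O(|h|)$ and $T_\nu=C+O(|h|^2)$. The definition of $\hat Q_\nu$ and (A6) give, as $h\to0$,

$$
\hat Q_\nu(Q)=\mathcal BQ+O(|h|^2)+o(|Q|),\qquad \Gamma_\nu(Q)=\mathcal LQ+O(|h|^2)+o(|Q|).
$$

So $Q-\mathcal LQ\preceq[O(|h|^2)+o(|Q|)]I$. The operator $\sum_{j\ge0}\mathcal L^j$ is bounded and preserves $\preceq$. Applying it yields $|Q|=O(|h|^2)$. Then $\hat Q_\nu(Q)=O(|h|^2)$ as well, and $d(\nu)=O(|h|^4)$. $\square$

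## C. The P–sR transition

Abbreviate $\kappa=\kappa_{\rm sR}$. Let $v\ge0$ be a unit Perron vector, $KCv=\kappa v$.

On $\{|m_\nu|\le\varepsilon\}$ we have $\varphi_1\le\varphi^*+O(\varepsilon^2)$. By Proposition 1, recovery therefore follows once we show that, for some $c>0$,

$$
N^{-1}\log Z\ge\varphi^*+c\quad\text{whp}.\tag{C1}
$$

### C.1 Recovery when $\kappa_{\rm SG}<1$

For $\nu=\pi^{\varepsilon v}$, spin-flip symmetry gives

$$
m_\nu=\varepsilon Cv+O(\varepsilon^3),\qquad T_\nu=C+O(\varepsilon^2),\qquad D(\nu\|\pi)=\tfrac12\varepsilon^2v^\top Cv+O(\varepsilon^4).
$$

Hence $E(\nu)=O(\varepsilon^4)$. By (A5) and Lemma 3,

$$
\varphi_1(\nu)-d(\nu)\ge\varphi^*+\tfrac12\varepsilon^2(\kappa-1)\,v^\top Cv-c\varepsilon^4.\tag{C2}
$$

If $\kappa>1$, Proposition 2 with small $\varepsilon$ gives (C1). This proves Theorem 2(a) and the recovery statement under Theorem 1(a). For any $\kappa$, the choice $\nu=\pi$ gives

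$$
N^{-1}\log Z\ge\varphi^*-\varepsilon'\quad\text{whp, for every }\varepsilon'>0.\tag{C3}
$$

### C.2 Recovery in SDD at or above the matched temperatures

Assume the hypothesis of Theorem 1(b). Put $\lambda_u'=r_u\sqrt{\lambda_u\hat\lambda}$. Then $\lambda'_u\ge\lambda_u$ and $K=\operatorname{diag}(\alpha_u\lambda_u'^2)$.

Only the holder's coordinate of $x_\mu$ enters $Z$. Write it as $t_\mu/\sqrt{1-\beta_u}$ and restrict to $|t_\mu|\le B$. Let $\vartheta_B$ be the standard Gaussian law conditioned on $[-B,B]$. By (A3), whp

$$
N^{-1}\log Z\ge\varphi^*+N^{-1}\mathbb E\log L-\epsilon_B,
$$

where $\epsilon_B\to0$ as $B\to\infty$, and

$$
L=\mathbb E_{\xi_i\sim\pi,\ t_\mu\sim\vartheta_B}\exp\sum_u\sum_{\mu\text{ held by }u}\Big[\sqrt{\tfrac{\lambda_u}N}\,t_\mu\,W_\mu\cdot\xi^u-\tfrac12\lambda_ut_\mu^2+\lambda_u't_\mu t_\mu^*m_u\Big],
\qquad t^*_\mu=\frac{g_\mu}{\sqrt{\hat\lambda}} .
$$

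We modify this expression in three steps.

1. *Truncate the teacher's hidden units.* The function $\mathbb E\log L$ is $O(B)$-Lipschitz in $t^*$ for the $\ell^1$ norm, and symmetric within each group. The Wasserstein-1 distance from $\vartheta_B$ to $\mathcal N(0,1)$ is $o(1/B)$. We may therefore take the $t_\mu^*$ independent with law $\vartheta_B$, absorbing the error in $\epsilon_B$.

2. *Add noise.* Replace $\lambda_u$ by $\lambda_u'$ in the first two terms, writing $\sqrt{\lambda_u'}W$ in law as $\sqrt{\lambda_u}W+\sqrt{\lambda_u'-\lambda_u}W'$. The new $L$ averages over $W'$ to the old one. By Jensen's inequality, $\mathbb E\log L$ can only decrease.

3. *Freeze the bonds.* The Edwards–Sokal representation [15] gives $\pi=\mathbb E_\omega\pi_\omega$. Here $\omega$ is a random partition of the students, and $\pi_\omega$ is uniform on the sign vectors that are constant on its blocks. Moreover, $C_{uv}$ is the probability that $u$ and $v$ share a block. Draw independent $\omega_i$ and replace the prior by $\bigotimes_i\pi_{\omega_i}$. By Jensen's inequality, $\mathbb E\log L$, now also averaged over $\omega$, can again only decrease.

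We now apply Nishimori's gauge argument [20]. Draw $\xi_i^*\sim\pi_{\omega_i}$. Multiplying $\xi_i$ by $\xi_i^*$ preserves $\pi_{\omega_i}$. Multiplying $W_{i\mu}$ by $\xi_i^{*u}$, for $\mu$ held by $u$, preserves the law of $W$. So we may replace $m_u$ by $\xi^u\cdot\xi^{*u}/N$. Given $\omega$, the resulting $\mathbb E\log L$ is exactly $\mathcal D(\theta)$ for $\theta_{i\mu}=\sqrt{\lambda_u'/N}\,\xi_i^ut_\mu$. It is nonnegative, which proves (C3) in this case.

For almost every sequence $(\omega_i)$, Eq. (A7) applies with

$$
\mathsf H(q)=\sum_u\lambda_u'q^0_{uu}q^u,\qquad
\psi(h)=\mathbb E_\omega\psi_{\pi_\omega}(h^0)+\sum_u\alpha_u\psi_{\vartheta_B}(h^u).
$$

Evaluate the supremum at $q=2\nabla\psi(h)$, where $h$ is block diagonal with $h^0=\varepsilon\operatorname{diag}(v)$ and $h^u=\varepsilon\lambda_u'(Cv)_u$. The covariance of $\pi_\omega$ has entries in $\{0,1\}$, so its entrywise square has mean $C$. By (A6),

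$$
q^0_{uu}=\varepsilon(Cv)_u+o(\varepsilon),\qquad
\mathbb E_\omega\psi_{\pi_\omega}(h^0)=\tfrac14\varepsilon^2v^\top Cv+o(\varepsilon^2).
$$

As in Sec. B.2, when $B\to\infty$ the function $\psi_{\vartheta_B}$ and its derivative converge to those of $\frac12[h-\log(1+h)]=\frac14h^2+O(h^3)$. By (A8), the value at $q$ therefore tends to

$$
\tfrac14\varepsilon^2\big[(Cv)^\top K(Cv)-v^\top Cv\big]+o(\varepsilon^2)=\tfrac14\varepsilon^2(\kappa-1)\,v^\top Cv+o(\varepsilon^2).
$$

If $\kappa>1$, choose $\varepsilon$ small and then $B$ large. Averaging over $\omega$ by Fatou's lemma gives (C1). This proves recovery under Theorem 1(b).

### C.3 Failure below the threshold

First suppose $1\le\kappa\le2$. Since $CK\ge K\ge0$ entrywise, $\|K\|\le\kappa\le2$.

Let $\Lambda(h)=\log\mathbb E_\pi e^{h\cdot\sigma}$. All moments of $\pi$ are nonnegative, so $\Lambda(h)\le\Lambda(\operatorname{abs}h)$. For $h\ge0$,

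$$
\Lambda(h)=\int_0^1(1-t)\,h^\top\operatorname{Cov}(\pi^{th})\,h\,dt .
$$

The off-diagonal covariances are bounded by (A4). The diagonal ones are at most $1-\tanh^2(th_u)$ by Griffiths' inequality. Thus, for $|h|\le2\sqrt y$,

$$
\Lambda(h)\le\tfrac12(\operatorname{abs}h)^\top C(\operatorname{abs}h)-c|h|^4,
$$

with $c$ depending only on $y$.

Given $\nu$ with moments $m,T$, put $w=\operatorname{abs}m$ and $h=\operatorname{sgn}(m)\circ Kw$, with $\operatorname{sgn}0=1$. Then $|h|\le2\sqrt y$ and $h\cdot m=w^\top Kw\ge m^\top Km$. Also

$$
D(\nu\|\pi)=D(\nu\|\pi^h)+h\cdot m-\Lambda(h).
$$

Pinsker's inequality gives $D(\nu\|\pi^h)\ge c|T-T_{\pi^h}|^2$. The matrix $T_{\pi^h}$ is even in $h$ with bounded second derivatives, so $|T_{\pi^h}-C|\le c'|h|^2$. These constants depend only on $y$. Substituting in (A5), we find $c_y>0$ such that

$$
\varphi_1(\nu)-\varphi^*\le\tfrac12w^\top(KCK-K)w-c_y\big(|T-C|^2+|Kw|^4\big)+E(\nu).\tag{C4}
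$$

In SDD, $R_a$ is diagonal and $T$ has unit diagonal, so $E=0$. Also $|Kw|\ge(\min_uk_u)|m|$.

In the setting of Theorem 2(b), let $r=\min_ur_u$ and take $\delta\le1/(2y)$. Then $\|G(T)\|\le2$, and the entries of $R$ are at most $\beta$. So $\kappa_{\rm SG}\le4y^2\alpha\beta^2<1$ for small $\delta$, and

$$
|E(\nu)|\le\alpha\beta^2|T-C|^2+2\hat\lambda\alpha\beta^2|T-C||m|^2 .
$$

Furthermore,

$$
\hat\lambda\alpha\beta r^2\le K_{uu}\le\kappa\le\|C\|\|K\|\le2y\hat\lambda\alpha\beta .
$$

Hence $\hat\lambda\alpha\beta\le2/r^2$ and $|Kw|\ge r^2|m|/(2y)$. It follows that $|E|\le3\delta r^{-2}(|T-C|^2+|m|^4)$. For small $\delta=\delta(y,r)$, half of the negative term in (C4) absorbs $E$.

In both scenarios we conclude that

$$
\varphi_1(\nu)-\varphi^*\le\tfrac12w^\top(KCK-K)w-c|m|^4,\tag{C5}
$$

uniformly as $\hat\lambda$ ranges over the interval where $1\le\kappa\le2$.

At $\kappa=1$ we have $KCK\preceq K$, so $\varphi_1\le\varphi^*-c|m|^4$. Since $\varphi_1$ is nondecreasing in $\hat\lambda$, the same bound holds for all $\kappa\le1$. Proposition 1 and (C3) now show that the students fail and that $N^{-1}\log Z\to\varphi^*$. This completes the proofs of Theorems 1 and 2. $\square$

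### C.4 Onset of recovery

Choose $\varepsilon^2$ in (C2) to be a small multiple of $\kappa-1$. For $\kappa-1>0$ small, this gives $N^{-1}\log Z\ge\varphi^*+2c'(\kappa-1)^2$ whp. By Proposition 1 and (C5), typically

$$
\tfrac12w^\top(KCK-K)w\ge c|m|^4+c'(\kappa-1)^2.\tag{C6}
$$

The left side is at most $\frac12(\kappa-1)w^\top Kw\le(\kappa-1)|m|^2$. Hence $|m|^2$ is bounded above and below by positive multiples of $\kappa-1$.

Let $w_0$ be a limit point of $w/|w|$ over solutions of (C6) as $\kappa\downarrow1$. At the critical value of $K$, we have $w_0^\top(KCK-K)w_0\ge0$ and $KCK\preceq K$. Therefore $CKw_0=w_0$. The graph is connected, so all entries of $CK$ are positive. Since $w_0\ge0$ is a unit vector, each of its entries is at least $\min_{u,v}(CK)_{uv}>0$. Thus $|m_u|\ge c|m|$ for every $u$ when $\kappa-1$ is small, which proves Theorem 3. $\square$

## D. Optimal inference

### D.1 Impossibility

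Consider the likelihood ratio of the data with respect to the model with $\hat\beta=0$. At a candidate pattern $\xi\in\{\pm1\}^N$ it equals

$$
L(\xi)=\prod_\mu\mathbb E_{g'}\prod_i\Big(1+\frac{g'\xi_i\,\bar s_a(\eta_i^\mu)}{\sqrt N}\Big),
$$

where $g'$ has the law of $g$. The Bayes posterior is proportional to $L$. Its normalization $\bar L=2^{-N}\sum_\xi L(\xi)$ satisfies $\mathbb E[1/\bar L]\le1$ under the law of the data. Hence $\bar L\ge e^{-\sqrt N}$ whp.

Take $\hat\xi=\mathbf1$ and condition on the $g_\mu$. Then $\mathbb E\bar s_a(\eta_i^\mu)=\rho_ag_\mu/\sqrt N$. With $m=N^{-1}\sum_i\xi_i$, the inequality $1+t\le e^t$ and (A1) give

$$
\mathbb EL(\xi)\le\prod_\mu\mathbb E_{g'}e^{\rho_ag_\mu g'm}\le\exp\Big[\tfrac12\hat\lambda m^2\sum_\mu\rho_a^2g_\mu^2\Big]=\exp\big[\tfrac N2(\kappa_*+o(1))m^2\big].
$$

The fraction of configurations with a given $m$ is at most $e^{-N(m^2/2+m^4/12)}$. If $\kappa_*\le1$, Markov's inequality shows that the posterior mass of $\{|m|\ge\varepsilon\}$ tends to zero in probability, for every $\varepsilon>0$.

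Let $\Pi=\mathbb E[\hat\xi\hat\xi^\top\mid\eta]$. Given the data, the teacher and a posterior sample are independent and identically distributed, so $\mathbb E|\Pi|^2=N^2\,\mathbb Em^2$. For any estimator,

$$
\mathbb E(\tilde\xi\cdot\hat\xi/N)^2=N^{-2}\,\mathbb E\,\tilde\xi^\top\Pi\tilde\xi\le N^{-1}\mathbb E|\Pi|\le(\mathbb Em^2)^{1/2}\to0 .
$$

### D.2 Achievability

Suppose $\kappa_*>1$, and put $A=\sum_a\alpha_a\rho_a^2$. Choose $\tau>0$ with $\tau^2A<1<\tau\hat\lambda A$, and define $\beta_a\in(0,1)$ by $\beta_a/(1-\beta_a)=\tau\rho_a$. Give a single student the pooled scalar data

$$
\zeta_i^\mu=\sqrt{\beta_a/\rho_a}\;\bar s_a(\eta_i^\mu).
$$

These data are bounded and obey (A2) with $R_a=\beta_a$ and $b_a=\sqrt{\beta_a\rho_a}$. Their stability parameters are $\kappa_{\rm SG}=\tau^2A<1$ and $\kappa_{\rm sR}=\tau\hat\lambda A>1$. Propositions 1 and 2 apply to $Z_B$, and Lemma 3 and (C2) depend on the data only through $b_a$ and $R_a$. For large $B$, a sample from the Gibbs measure with partition function $Z_B$ therefore has $|m|\ge\varepsilon$ whp, for some $\varepsilon>0$. This proves Theorem 4(a).

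In SDD, $\rho_u=r_u^2$. At matched temperatures, $\sum_uk_u=\hat\lambda^2\sum_u\alpha_ur_u^4=\kappa_*$. As $\gamma\to\infty$, $C\to\mathbf1\mathbf1^\top$, so $\kappa_{\rm sR}\to\kappa_*$. Theorem 1(b) now gives Theorem 4(b).

### D.3 The gap in SDN

Let $P_\pm$ be the laws of $\eta$ given $s=\pm1$. Then

$$
1-\rho=\sum_\eta\frac{2P_+P_-}{P_++P_-}\le\sum_\eta\sqrt{P_+P_-}=\prod_u\sqrt{1-r_u^2}.
$$

With $\mathbf r=(r_u)_u$, the covariance of $\eta$ is $R_0=\operatorname{diag}(1-r_u^2)+\mathbf r\mathbf r^\top$. The projection of $\bar s$ onto linear functions of $\eta$ has squared norm $\mathbf r^\top R_0^{-1}\mathbf r$, which equals $\bar\rho$ by the Sherman–Morrison formula. The Cauchy–Schwarz inequality then gives $bb^\top\preceq\bar\rho R$.

Choose $e\in\mathbb R^y$ with $e^\top C^{-1}e=1$ and $e^\top Ke=\kappa_{\rm sR}$, and put $X=G^{1/2}(R\circ ee^\top)G^{1/2}$. The matrix $bb^\top\circ ee^\top$ has rank at most one, so the Schur product theorem gives

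$$
\kappa_{\rm sR}=\hat\lambda\alpha\,\big|G^{1/2}(bb^\top\circ ee^\top)G^{1/2}\big|\le\hat\lambda\alpha\bar\rho\,|X| .
$$

The operator $\mathcal B$ is self-adjoint and nonnegative. Testing at $Q=ee^\top$,

$$
\kappa_{\rm SG}=\max_{Q\ne0}\frac{\langle Q,\mathcal BQ\rangle}{\langle Q,C^{-1}QC^{-1}\rangle}\ge\alpha|X|^2 .
$$

Hence $\kappa_{\rm sR}^2\le\alpha(\hat\lambda\bar\rho)^2\kappa_{\rm SG}$, which gives the stated bound on $\alpha$.

Finally, $\bar\rho\le\rho$, with equality only if $\bar s$ is linear in $\eta$. We have $\bar s=\tanh(\sum_u\ell_u\eta^u)$ with $\ell_u=\operatorname{artanh}r_u>0$. Linearity would make $\tanh(t+\ell_1)-\tanh(t-\ell_1)$ constant over the values $t=\sum_{u\ge2}\ell_u\eta^u$. This function is strictly decreasing in $|t|$, and $|t|$ takes at least two values when $y\ge3$. So $\bar\rho<\rho$, which completes the proof of Theorem 4. $\square$
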